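# Estimating the best achievable adversarial risk from a constant number of labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels are needed to find out whether a classification task admits an adversarially robust classifier. Unlabeled data is free, and the goal is to output, up to an additive $\epsilon$, a number between the optimal adversarial risks at radii $r$ and $cr$. We determine, up to logarithmic factors, the smallest slack $c$ for which the number of labels can be independent of the dimension $d$. It is $d^{1/4}$ for $\ell_2$ perturbations and $\sqrt d$ for $\ell_1$ and $\ell_\infty$ perturbations, and no norm needs more than $\sqrt d$. At this slack $O(\epsilon^{-4})$ non-adaptive labels suffice for every data distribution. If the slack is smaller by a power of $d$, then even adaptive algorithms need polynomially many labels. Our estimator composes many small partitions of the unlabeled data, which are chosen by an entropy argument.

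## 1 INTRODUCTION

Accurate classifiers can often be fooled by small perturbations of their inputs (Szegedy et al., 2014). When robust training fails on a task, either the method is at fault or the classes lie so close together that no robust classifier exists. The two cases are told apart by the *optimal adversarial risk* $AR(r)$, the smallest error that any classifier can achieve against perturbations of size $r$.

For binary tasks $AR(r)$ is the value of a matching problem between the two classes (Bhagoji et al., 2019; Pydi and Jog, 2020). It can therefore be computed once all the data is labeled. But labels are usually the expensive resource, and one would like to know whether a task is feasible before paying for them.

*Active testing*, introduced by Balcan et al. (2012), addresses questions of this kind. The algorithm sees many unlabeled points and requests the labels of a few. For constant $d$, Balcan et al. test with $O(1/\epsilon)$ labels whether the classes are separated by a margin or are $\epsilon$-far from having a slightly smaller margin. This decides whether the optimal risk is zero, but it does not estimate it. Blum and Hu (2018) estimate the distance to unions of intervals. Backurs et al. (2020) do the same for Lipschitz functions, with a label bound that grows exponentially with the dimension. The surface area testers of Kothari et al. (2014) and Neeman (2014) are dimension-free, but they assume a uniform or Gaussian distribution.

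For arbitrary distributions one can partition the space and look at the majority label in each cell. Głuch and Urbanke (2020) use padded partitions in this way to build robust classifiers, losing a factor of order $d$ in the radius. The partitions of Charikar et al. (1998) lose a factor $d^{1/p}$ in $\ell_p$ for $1\le p\le2$, which is optimal for partitions of the whole space. To our knowledge the following question has not been answered:

*How precisely can the optimal adversarial risk of an arbitrary task be located with a number of labels that does not depend on the dimension?*

We measure precision by the *slack* $c$: the output must lie in $[AR(r)-\epsilon,\ AR(cr)+\epsilon]$.

**Our contributions:** We give an estimator that uses $O(\epsilon^{-4})$ labels, together with matching lower bounds on its slack. For small constant $\epsilon$ the results are as follows.

| Perturbations | Slack with $O(1)$ labels | Labels needed at slack $c$ |
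|---|---|---|
| $\ell_2$ | $O((d\log d)^{1/4})$ | $\Omega(\sqrt d/c^2)$ |
| $\ell_p$, $1\le p\le 2$ | $O((d\log d)^{1/(2p)})$ | $\Omega(\sqrt d/c^p)$ |
| any norm | $O(\sqrt{d\log d})$ | $\Omega(\sqrt d/c)$ for $\ell_1$ and $\ell_\infty$ |

For $1\le p\le2$ the optimal slack is thus about the square root of what a single partition gives. For $\ell_\infty$, partitions with loss $\sqrt d$ were already known (Naor, 2021), and the new part is the lower bound. For a pool of $n$ points in arbitrary dimension our bounds are tight up to constants: the slack is $\Theta(\log^{1/4}n)$ in Euclidean space and $\Theta(\sqrt{\log n})$ in general.

We count only labels. As in Balcan et al. (2012), the number of unlabeled samples needed for a distribution can be exponential in $d$.

## 2 OUR TECHNIQUES

### 2.1 Blurred observations

We draw a random data point, reveal a blurred observation of it, and ask how well its label can be predicted from that observation. The error $\beta$ of the best predictor is easy to estimate: fix an observation, sample points that could have produced it, and count the minority label.

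Two properties make $\beta$ useful. If nearby points produce almost the same observations, then $\beta$ is nearly as large as the optimal risk at the small radius. If every labeling with a large margin survives the blurring, then $\beta$ is not much larger than the optimal risk at the large radius.

### 2.2 Many small partitions

A partition into bounded cells gets the second property by never moving a point farther than the margin. This is more than we need. We instead move the point through a sequence of partitions whose cells are pairs of nearby points.

As long as the observation distinguishes the points in some pairing, we add that pairing to the sequence. Each addition destroys information, so the process stops after $T=\widetilde O(d)$ steps. The point may travel a distance of order $Tr$, but any fixed Lipschitz function typically changes by only $O(\sqrt T\,r)$. This gives slack $\widetilde O(\sqrt d)$ in every norm.

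The stopping argument adapts the entropy method for random walks (Kaimanovich and Vershik, 1983) and the cut-matching game (Khandekar et al., 2006, 2007). The $\sqrt T$ bound is a time-inhomogeneous form of Markov type 2 (Ball, 1992).

### 2.3 The fourth root

In Euclidean space we also reveal a copy of the point with Gaussian noise, as in randomized smoothing (Cohen et al., 2019), and we run the walk conditioned on that copy. The walk is then exponentially unlikely to cross a margin of width $cr$ in much fewer than $c^2$ steps. The Chebyshev expansion of Carne (1985) upgrades this: the walk is still unlikely to cross in much fewer than $c^4$ steps. Setting $c^4\approx T$ gives the fourth root.

### 2.4 Examples

In Section 8 we compare noisy halfspaces with dense and with sparse normal vectors. Their robustness radii are very different, but a few labels cannot tell them apart.

## 3 PRELIMINARIES

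A *pool* is a list of points $x_1,\dots,x_n$ in a metric space $(\mathcal X,\rho)$, with labels $y_i\in\{-1,1\}$. We write $V=\{1,\dots,n\}$. Logarithms are natural, $H$ is entropy and $\mathrm{MI}$ is mutual information. Proofs that are not given in the text appear in Appendix A.

**Definition 1 (Optimal adversarial risk).** For a distribution $\mathcal D$ of labeled points in a normed space, let
$$AR_{\mathcal D}(r):=\inf_g\ \mathbb P_{(X,Y)\sim\mathcal D}\big[\exists z:\ \|z-X\|\le r,\ g(z)\ne Y\big],$$
where $g$ ranges over all Borel classifiers. We write $AR(r)$ when $\mathcal D$ is uniform on a pool.

**Definition 2 (Separation function).** Indices $i,j$ *conflict at scale $s$* if $y_i\neq y_j$ and $\rho(x_i,x_j)\le s$. We let $S(s)$ be the smallest fraction of $V$ whose deletion removes all conflicts at scale $s$.

The function $S$ is nondecreasing. The next lemma is known (Bhagoji et al., 2019; Głuch and Urbanke, 2020).

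**Lemma 1.** *The largest number of disjoint conflicting pairs at scale $s$ is $nS(s)$. In a normed space, $AR(r)=S(2r)$.*

**Definition 3 (Estimator).** A *$(c,\epsilon)$-estimator* receives the points of a pool and a scale $s$, and may query labels. For every labeling, with probability at least $2/3$, it outputs a number in $[S(s)-\epsilon,\ S(cs)+\epsilon]$.

By Lemma 1, taking $s=2r$ gives the guarantee stated in the introduction.

**Fact 1 (Schoenberg, 1938).** *For $1\le p\le2$, the space $\mathbb R^d$ with the metric $\|x-x'\|_p^{p/2}$ embeds isometrically in a Hilbert space.*

## 4 TWO-SCALE PARTITIONS

For a partition $\mathcal Q$ of $V$ we write $\mathcal Q(i)$ for the cell containing $i$. Fix a scale $s>0$ and an accuracy $\eta\in(0,1/5]$.

**Definition 4 (Two-scale partition).** A *two-scale partition with entropy $h\ge1$* consists of a coarse partition $\mathcal C$ of $V$ and a refinement $\mathcal F$ such that:

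- every cell of $\mathcal F$ has diameter at most $s$;
- every cell of $\mathcal C$ contains at most $e^h$ cells of $\mathcal F$;
- all but $\eta n$ indices $i$ are *padded*, meaning that $\rho(x_i,x_j)\le s$ implies $j\in\mathcal C(i)$.

**Lemma 2.** *Every pool has a two-scale partition with $h=\log(3n)$. Every pool in a $d$-dimensional normed space has one with $h=d\log\lceil 2d^2/\eta\rceil$.*

The second statement uses randomly shifted cubes, as in Głuch and Urbanke (2020). The size of the cubes enters our bounds only through the logarithm. From now on we fix a two-scale partition with entropy $h$.

## 5 FROM PARTITIONS TO AN OBSERVATION

Let $I$ be uniform on $V$. Let $Z$ be *side information*, that is, a random variable whose joint law with $I$ depends only on the unlabeled pool. It will be either a constant or a Gaussian vector.

To *resample in a partition $\mathcal Q$* means to replace $I$ by an independent draw from its conditional law given $(\mathcal Q(I),Z)$. This preserves the law of $(I,Z)$. On square-integrable functions of $(I,Z)$ it acts as the orthogonal projection $\mathbb E[\,\cdot\mid\mathcal Q(I),Z]$. Norms and inner products of functions refer to this space.

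**Definition 5 (Walk).** A *pairing* is a refinement of $\mathcal C$ whose cells are singletons or pairs at distance at most $s$. A *walk* is a sequence $\mathcal Q_1,\dots,\mathcal Q_T$ in which $\mathcal Q_T=\mathcal F$ and all other terms are pairings.

Starting from $I$, and keeping $Z$ fixed, we resample in $\mathcal Q_1,\dots,\mathcal Q_T$ in turn and call the final index $J$. The *observation* is $O=(J,Z)$. Its Bayes error is
$$\beta:=\tfrac12\,\mathbb E\big[1-\big|\mathbb E[y_I\mid O]\big|\big].$$
This is the smallest error probability of a predictor of $y_I$ that sees only $O$. We write $\Pi_t$ for the projection associated with $\mathcal Q_t$.

First we choose a short walk whose endpoint says little about which member of a pair it started from.

**Lemma 3.** *There is a walk of length $T\le 2h/\eta^2$, depending only on the unlabeled pool, such that every pairing $\mathcal Q$ satisfies*
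$$\mathrm{MI}(I;J\mid\mathcal Q(I),Z)\le\eta^2 .$$

We use this walk for the rest of the paper. The next two lemmas bound its Bayes error from both sides.

**Lemma 4.** *If $\mathrm{MI}(I;Z\mid \mathcal Q(I))\le\eta^2$ for every pairing $\mathcal Q$, then $\beta\ge S(s)-\frac32\eta$ for every labeling.*

Given a labeling and a scale $R$, fix an optimal deletion in the definition of $S(R)$. Let $A$ and $B$ be the remaining indices with labels $1$ and $-1$, respectively. Every point of $A$ is at distance more than $R$ from every point of $B$.

**Lemma 5.** *For every function $F$ of $(I,Z)$ with values in $[0,1]$,*
$$\beta\le S(R)+\mathbb E\big[1_A(1-F)+1_BF\big]+2\Big(\sum_{t=1}^T\|F-\Pi_tF\|^2\Big)^{1/2}.$$

Taking $F$ to be a rescaled distance to $B$ gives a bound that holds in every metric space.

**Lemma 6.** *If $Z$ is constant, then for every labeling*
$$S(s)-\tfrac32\eta\ \le\ \beta\ \le\ S\big(3s\sqrt h/\eta^2\big)+\eta .$$

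## 6 THE EUCLIDEAN CASE

Now assume that the pool lies in a Hilbert space. By passing to its span we may take the space to be finite-dimensional. Choose one point of the pool in each cell of $\mathcal F$, and let $p_i$ be the point chosen in $\mathcal F(i)$. Then $\|p_i-x_i\|_2\le s$. The side information is
$$Z\sim\mathcal N(p_I,\sigma^2\mathrm{Id}),\qquad \sigma:=2s/\eta .$$

**Lemma 7.** *With this side information there is $R=O(s\,h^{1/4}/\eta^3)$ such that for every labeling*
$$S(s)-\tfrac32\eta\ \le\ \beta\ \le\ S(R)+3\eta .$$

*Proof.* If $\{i,j\}$ is a cell of a pairing, then $\|p_i-p_j\|_2\le3s$. Given this cell, the information between $I$ and $Z$ is at most the average divergence of the two Gaussians from the one centered at their midpoint. This is at most $9s^2/(8\sigma^2)\le\eta^2$, so Lemma 4 gives the lower bound.

For the upper bound we construct a function for Lemma 5. Let $K:=\frac1T\sum_t\Pi_t$. It is a self-adjoint Markov operator with spectrum in $[0,1]$. For $R\ge2s$ put $\delta:=\exp(-(R-2s)^2/8\sigma^2)$.

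**Short times.** Let $\varphi_i$ be the density of $Z$ given $I=i$. Given $Z=z$, a pairing moves $i$ to its partner $j$ with probability
$$\frac{\varphi_j(z)}{\varphi_i(z)+\varphi_j(z)}\le\frac12\sqrt{\frac{\varphi_j(z)}{\varphi_i(z)}},$$
and it stays at $i$ with probability at most $1$. Within a cell of $\mathcal F$ the densities are equal, so resampling there is uniform. Hence the transition probabilities of $K$ satisfy
$$K(i,j\mid z)\le N(i,j)\sqrt{\varphi_j(z)/\varphi_i(z)},$$
where $N$ is a nonnegative matrix that does not depend on $z$ and has row sums at most $3/2$.

The square roots telescope along a path. Moreover $\int\sqrt{\varphi_i\varphi_j}=\exp(-\|p_i-p_j\|_2^2/8\sigma^2)$, which is at most $\delta$ for $i\in A$ and $j\in B$. So for every $\ell\ge0$,
$$0\le\langle 1_A,K^\ell1_B\rangle\le\frac1n\sum_{i\in A,\,j\in B}N^\ell(i,j)\int\sqrt{\varphi_i\varphi_j}\le(3/2)^\ell\delta. \tag{1}$$

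**Long times.** Let $C_\ell$ be the Chebyshev polynomial of degree $\ell$. Let $a_\ell$ be the sum of the absolute values of its coefficients, with the coefficient of $\lambda^k$ weighted by $(3/2)^k$. Then $a_0=1$ and $a_1=3/2$. The recurrence $C_{\ell+1}=2\lambda C_\ell-C_{\ell-1}$ gives $a_{\ell+1}\le3a_\ell+a_{\ell-1}$, so $a_\ell\le4^\ell$. By (1),
$$|\langle1_A,C_\ell(K)1_B\rangle|\le4^\ell\delta .$$

Let $W$ be a sum of $m$ independent uniform signs. Since $\mathbb E\cos(W\theta)=\cos^m\theta$, we have $K^m=\mathbb E\,C_{|W|}(K)$. Each $C_\ell(K)$ has operator norm at most $1$. Hoeffding's inequality therefore gives, for every $L>0$,
$$\langle1_A,K^m1_B\rangle\le4^L\delta+2e^{-L^2/2m}. \tag{2}$$
We choose
$$m=\lceil2T/\eta^4\rceil,\qquad L=\sqrt{2m\log(4/\eta^2)},\qquad R=2s+\sigma\sqrt{8\big(L\log4+\log(2/\eta^2)\big)} .$$
Both terms in (2) then equal $\eta^2/2$. Since $m=O(h/\eta^6)$, we have $R=O(s\,h^{1/4}/\eta^3)$.

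**The function.** Let $G:=K^m1_A$ and $F:=\min(1,G/\eta)$. By (2) and self-adjointness, $\mathbb E[1_BF]\le\eta$.

Let $E$ be the event that $I\in A$ and $G(I,Z)<\eta$. The operator $K^m$ is positive semidefinite and fixes constants, so
$$\mathbb P(E)^2\le\langle1_E,K^m1_E\rangle\le\langle1_E,G\rangle\le\eta\,\mathbb P(E).$$
Hence $\mathbb E[1_A(1-F)]\le\mathbb P(E)\le\eta$.

Finally, $\|F-\Pi_tF\|^2$ is half the mean squared change of $F$ under one resampling in $\mathcal Q_t$. As $F$ is a $(1/\eta)$-Lipschitz function of $G$,
$$\sum_t\|F-\Pi_tF\|^2\le\frac1{\eta^2}\sum_t\|G-\Pi_tG\|^2=\frac T{\eta^2}\langle 1_A,K^{2m}(\mathrm{Id}-K)1_A\rangle\le\frac{T}{2m\eta^2}\le\frac{\eta^2}4 .$$
Here we used $\lambda^{2m}(1-\lambda)\le1/(2m)$ on $[0,1]$. Lemma 5 now gives $\beta\le S(R)+3\eta$. ∎

## 7 MAIN RESULTS

It remains to estimate $\beta$. The joint law of $(I,O)$ depends only on the unlabeled pool, so we can sample from it without using labels.

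> **Algorithm 1** $\mathrm{Estimate}(s,\epsilon)$
>
> 1. Set $\eta=\epsilon/5$ and $k=\lceil\eta^{-2}\rceil$.
> 2. Choose a two-scale partition, the side information, and the walk of Lemma 3.
> 3. For $t=1,\dots,k$, independently: draw an observation $O_t$, draw $k$ indices from the law of $I$ given $O=O_t$, query their labels, and let $\hat\mu_t$ be their mean.
> 4. Return $\hat\beta=\frac1k\sum_t\frac12(1-|\hat\mu_t|)$.

The algorithm makes $O(\epsilon^{-4})$ non-adaptive queries.

**Lemma 8.** *With probability at least $15/16$ we have $|\hat\beta-\beta|\le\frac32\eta$.*

In the following theorems $\epsilon\in(0,1]$, and we may take $h=\log(3n)$ for any pool. In a $d$-dimensional normed space we may instead take $h=d\log\lceil10d^2/\epsilon\rceil$.

**Theorem 1.** *In every metric space, Algorithm 1 with constant $Z$ is a $(c,\epsilon)$-estimator with $c=O(\sqrt h/\epsilon^2)$.*

*Proof.* Combine Lemmas 2, 6 and 8. ∎

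**Theorem 2.** *In $\ell_p$ with $1\le p\le2$, Algorithm 1 with Gaussian side information gives a $(c,\epsilon)$-estimator with $c=O\big(h^{1/(2p)}/\epsilon^{6/p}\big)$.*

*Proof.* Take the two-scale partition of Lemma 2 and embed the pool using Fact 1. The same partition is a two-scale partition of the embedded pool at scale $s^{p/2}$. Lemmas 7 and 8 give slack $O(h^{1/4}/\epsilon^3)$ there. Returning to $\ell_p$ raises the slack to the power $2/p$. ∎

For example, for $\ell_2$ perturbations and fixed $\epsilon$, a constant number of labels yields
$$AR(r)-\epsilon\ \le\ \hat\beta\ \le\ AR\big(O((d\log d)^{1/4})\,r\big)+\epsilon .$$

Next we pass from pools to distributions.

**Theorem 3.** *Let $\mathcal D$ be any distribution of labeled points in a $d$-dimensional normed space, and suppose that the support of its marginal is covered by $N$ balls of radius $r$. Using $O(N/\epsilon^2)$ unlabeled samples and the labels of $O(\epsilon^{-4})$ of them, one can output a number that with probability at least $2/3$ lies in*
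$$[AR_{\mathcal D}(r)-\epsilon,\ AR_{\mathcal D}(cr)+\epsilon].$$
*Here $c$ obeys the bound of Theorem 1, or of Theorem 2 in $\ell_p$ with $1\le p\le 2$, with $h=O(d\log(2d/\epsilon))$.*

The same queries also estimate the error of Lipschitz regression. For labels $y_i\in[0,1]$, let $\mathrm{err}(L)$ be the minimum of $\frac1n\sum_i|F(x_i)-y_i|$ over $L$-Lipschitz functions $F$.

**Corollary 1.** *With $c$ as in Theorem 1 or 2, $O(\epsilon^{-4})$ labels suffice to output, with probability at least $2/3$, a number in $[\mathrm{err}(cL/\epsilon)-\epsilon,\ \mathrm{err}(L)+2\epsilon]$.*

## 8 TWO HARD EXAMPLES

In this section we show that the exponents in Section 7 cannot be improved.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that for all $c\geq 1$ every $(c,10^{-3})$-estimator, adaptive or not, needs in the worst case at least*

- *$\lfloor c_0\sqrt d/c^p\rfloor$ labels in $\ell_p^d$ for $1\le p\le2$, already on a pool of $2^d$ points;*
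- *$\lfloor c_0\sqrt d/c\rfloor$ labels in $\ell_\infty^d$.*

A pool is a special case of a distribution, so the same bounds hold in the setting of Theorem 3, with any number of unlabeled samples.

We use two pools. The *cube* is $\{-1,1\}^d$ with the $\ell_1$ norm. The *grid* consists of the centers of the $(2d)^d$ congruent subcubes of $[-1,1]^d$, with the $\ell_\infty$ norm. Let $\tau=10^{-10}$. Given a list of coordinates $\mathbf j=(j_1,\dots,j_M)$, we label a point $x$ by the sign of
$$v(x):=\frac1{\sqrt M}\sum_{l=1}^Mg_l\,x_{j_l}+\tau\xi_x,$$
where all $g_l$ and $\xi_x$ are independent standard Gaussians. In the *dense* labeling, $\mathbf j=(1,\dots,d)$. In the *$k$-sparse* labeling, $\mathbf j$ consists of $k$ independent uniform coordinates.

**Lemma 9.** *On either pool, the outputs of an adaptive $q$-query algorithm under the dense and the $k$-sparse labelings are within total variation distance $q/(2\tau\sqrt k)$.*

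### 8.1 The cube

To cross a dense halfspace on the cube, an adversary typically has to flip about $\sqrt d$ coordinates. For a sparse halfspace, about $\sqrt k$ flips suffice. Let $\theta=10^{-8}$.

**Lemma 10.** *On the cube, the dense labeling has $\mathbb E\,S(2\theta\tau\sqrt d)\le0.001$, and the $k$-sparse labeling has $\mathbb E\,S(200\sqrt k/\tau)\ge0.008$.*

### 8.2 The grid

An $\ell_\infty$ adversary can move all coordinates at once. The roles are therefore reversed, and the sparse halfspace is the robust one.

**Lemma 11.** *On the grid, the $k$-sparse labeling has $\mathbb E\,S(2\theta\tau/\sqrt k)\le0.001$, and the dense labeling has $\mathbb E\,S\big(200/(\tau\sqrt d)\big)\ge0.008$.*

*Proof of Theorem 4.* In both lemmas the ratio of the two scales is $\kappa\sqrt{d/k}$, where $\kappa=\theta\tau^2/100$. On the cube, $\|x-x'\|_p^p=2^{p-1}\|x-x'\|_1$, so slack $c$ in $\ell_p$ is slack $c':=c^p$ in $\ell_1$. On the grid put $c':=c$.

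Let $k=\lfloor\kappa^2d/c'^2\rfloor$. If $k=0$, the claim is trivial for $c_0\le\kappa$. Otherwise the ratio of the scales is at least $c'$.

Run a $q$-query estimator at the smaller scale. Take the median of a constant number of runs, so that the failure probability is at most $10^{-3}$, and clip the result to $[0,1]$. Its expectation is at least $0.006$ under one labeling and at most $0.003$ under the other. By Lemma 9 this requires $q=\Omega(\tau\sqrt k)=\Omega(\sqrt d/c')$. ∎

## 9 OPEN PROBLEMS & RESEARCH DIRECTIONS

We have located the slack at which the number of labels stops depending on the dimension. Below that slack Theorem 4 gives only a polynomial lower bound. We do not know whether $\mathrm{poly}(d)$ labels suffice at constant slack.

For $2<p<\infty$, Theorem 1 gives slack $\widetilde O(\sqrt d)$, and we have not determined the optimal exponent. We also do not know whether the factor $\log d$ in $h$ is needed.

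Finally, the walk is built from the whole pool. It would be useful to sample from it while looking at only a small part of the unlabeled data, and to improve the dependence on $\epsilon$.

## A Omitted proofs

### A.1 Proofs of Sections 3 and 4

*Proof of Lemma 1.* The conflicts form a bipartite graph, and $nS(s)$ is the size of its smallest vertex cover. The first claim is then König's theorem.

For the second claim, a classifier cannot be robustly correct on two points that conflict at scale $2r$, because both can be moved to their midpoint. So $AR(r)\ge S(2r)$. Conversely, after an optimal deletion, predict $1$ exactly on the closed $r$-balls around the remaining positive points. This classifier is robustly correct on every remaining point. ∎

*Proof of Lemma 2.* For the first claim take $\mathcal C=\{V\}$ and let $\mathcal F$ consist of singletons.

For the second, use coordinates in an Auerbach basis, so that $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$. Let $M=\lceil2d^2/\eta\rceil$. Tile the space by half-open cubes of side $Ms/d$ with a uniformly random shift, and split each into $M^d$ cubes of side $s/d$. These define $\mathcal C$ and $\mathcal F$.

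The small cubes have diameter at most $s$. A point can fail to be padded only if one of its coordinates is within $s$ of a face of its large cube. This has probability at most $d\cdot2s/(Ms/d)\le\eta$. So some shift leaves at most $\eta n$ indices unpadded. ∎

### A.2 Proofs of Section 5

*Proof of Lemma 3.* Give a walk the potential $\Phi:=\mathrm{MI}(I;J\mid\mathcal C(I),Z)\ge0$. Start with the walk consisting of $\mathcal F$ alone. There $I$ and $J$ are independent given $(\mathcal F(I),Z)$, so
$$\Phi\le H(\mathcal F(I)\mid\mathcal C(I))\le h .$$

Suppose that a pairing $\mathcal Q$ violates the claim for the current walk, and put it at the front. The new walk can be written as $I'\to I\to J$, where $(I,J,Z)$ has the law of the old walk. We have $\mathcal C(I')=\mathcal C(I)$, and $I'$ is independent of $J$ given $(\mathcal Q(I),Z)$. By data processing and the chain rule, the new potential is at most
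$$\mathrm{MI}(\mathcal Q(I);J\mid\mathcal C(I),Z)=\Phi-\mathrm{MI}(I;J\mid\mathcal Q(I),Z)<\Phi-\eta^2 .$$
So at most $h/\eta^2$ pairings are added, and $T\le1+h/\eta^2\le2h/\eta^2$. ∎

*Proof of Lemma 4.* Take $nS(s)$ disjoint conflicting pairs. If a pair is split by $\mathcal C$, then both of its members are unpadded, so at most $\eta n/2$ pairs are split. The other pairs, together with singletons, form a pairing $\mathcal Q$. By the chain rule, the hypothesis and Lemma 3,
$$\mathrm{MI}(I;O\mid\mathcal Q(I))\le2\eta^2 .$$

Consider the modified experiment in which $O$ is drawn from its law given $\mathcal Q(I)$ alone. The information above is the divergence of the true law of $(I,O)$ from the modified one. By Pinsker's inequality the two laws are within total variation distance $\eta$.

In the modified experiment, every predictor errs with probability $1/2$ given that $I$ lies in one of the pairs. Its error is therefore at least $S(s)-\eta/2$. Hence $\beta\ge S(s)-\frac32\eta$. ∎

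*Proof of Lemma 5.* Predict $1$ with probability $F(J,Z)$. Counting every deleted index as an error, we get
$$\beta\le S(R)+\mathbb E[1_A(1-F)+1_BF]+\mathbb E|F(I,Z)-F(J,Z)| .$$

To bound the last term, let $D_t=\mathrm{Id}-\Pi_t$, $u_0=F$ and $u_t=\Pi_tu_{t-1}$. Since $D_t$ is an orthogonal projection,
$$\|u_t-2F\|^2-\|u_{t-1}-2F\|^2=-\|D_tu_{t-1}\|^2+4\langle D_tF,D_tu_{t-1}\rangle\le4\|D_tF\|^2 .$$
Summing over $t$ gives
$$\|u_T-F\|^2+2\langle F,F-u_T\rangle\le4\sum_t\|D_tF\|^2 .$$

The pairs $(I,Z)$ and $(J,Z)$ have the same law, and
$$\mathbb E[F(I,Z)F(J,Z)]=\langle F,\Pi_1\cdots\Pi_TF\rangle=\langle u_T,F\rangle .$$
Thus $\mathbb E(F(I,Z)-F(J,Z))^2=2\langle F,F-u_T\rangle\le4\sum_t\|D_tF\|^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Lemma 6.* The lower bound is Lemma 4. For the upper bound let $R=3s\sqrt h/\eta^2$ and $F(i)=\min(1,\rho(x_i,B)/R)$, with $F\equiv1$ if $B$ is empty. Then $F=1$ on $A$ and $F=0$ on $B$. Every cell used by the walk has diameter at most $s$, so $|F-\Pi_tF|\le s/R$. Lemma 5 gives $\beta\le S(R)+2\sqrt T\,s/R\le S(R)+\eta$. ∎

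### A.3 Proofs of Section 7

*Proof of Lemma 8.* Given $O_t$, the mean $\hat\mu_t$ is unbiased and has variance at most $1/k\le\eta^2$. Hence $|\mathbb E\hat\beta-\beta|\le\eta/2$. Also, $\hat\beta$ is an average of $k$ independent variables in $[0,1/2]$, so its variance is at most $\eta^2/16$. Now apply Chebyshev's inequality. ∎

*Proof of Theorem 3.* Draw a pool of $n=O(N/\epsilon^2)$ samples. Split the support into at most $N$ Borel cells of diameter at most $2r$. An *assignment* gives each cell a value in $\{-1,1,*\}$, and it errs on $(x,y)$ if $y$ differs from the value of the cell of $x$.

There are at most $3^N$ assignments. By Hoeffding's inequality and a union bound, with probability at least $0.95$ each of them has empirical error within $\epsilon/2$ of its true error.

Take an optimal deletion at scale $6r$. Assign to each cell the common label of the points that remain in it, or $*$ if none remain. The true error of this assignment is at most $S(6r)+\epsilon/2$. Now predict $1$ exactly on the closed $3r$-balls around the remaining positive points. This classifier is robustly correct at radius $r$ wherever the assignment is correct. Hence
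$$AR_{\mathcal D}(r)\le S(6r)+\epsilon/2 .$$

Run Algorithm 1 with scale $6r$ and accuracy $\epsilon/2$, and let $c_1$ be its slack. Apply Hoeffding's inequality to one classifier whose adversarial risk at radius $3c_1r$ is within $\epsilon/4$ of optimal. With Lemma 1 this shows that, with probability at least $0.95$,
$$S(6c_1r)\le AR_{\mathcal D}(3c_1r)+\epsilon/2 .$$
The theorem follows with $c=3c_1$, since $15/16-0.1>2/3$. ∎

*Proof of Corollary 1.* For $t\in[0,1]$, label $i$ positive if $y_i>t$, and let $S_t$ be the resulting separation function.

Let $F$ be an optimal $L$-Lipschitz function. Delete $i$ if $1_{\{y_i>t\}}\neq1_{\{F(x_i)>t\}}$ or if $|F(x_i)-t|\le LR/2$. No conflict at scale $R$ remains, so
$$\int_0^1S_t(R)\,dt\le\mathrm{err}(L)+LR .$$

Conversely, a truncated distance function as in Lemma 6 gives a $(1/s)$-Lipschitz function $F_t$ with values in $[0,1]$ that equals $1_{\{y_i>t\}}$ outside a fraction $S_t(s)$ of the pool. There are only finitely many distinct labelings, so we may integrate $F_t$ over $t$. This gives
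$$\mathrm{err}(1/s)\le\int_0^1S_t(s)\,dt .$$

Take $R=\epsilon/L$ and $s=R/c$. Run Algorithm 1 with the same queries for all $t$, and return the integral of its output over $t$. The proof of Lemma 8 applies to this integral without change. Integrating the bounds of Lemma 6 or Lemma 7 completes the proof. ∎

### A.4 Proofs of Section 8

*Proof of Lemma 9.* We may assume that the algorithm is deterministic, makes $q$ distinct queries, and sees $v(x)$ in place of its sign. A transcript $v\in\mathbb R^q$ then determines the $q\times d$ matrix of queried points. Call its columns $b_1,\dots,b_d$, and note that $\|b_j\|_2^2\le q$. Put
$$\Gamma=\frac1d\sum_{j=1}^db_jb_j^\top+\tau^2\mathrm{Id},\qquad\Gamma_{\mathbf j}=\frac1k\sum_{l=1}^kb_{j_l}b_{j_l}^\top+\tau^2\mathrm{Id}.$$

Under the dense labeling, the density $P(v)$ of the transcript equals the $\mathcal N(0,\Gamma)$ density at $v$. Indeed, both are the product of the same conditional densities of each answer given the earlier ones. In the same way, the density $Q(v)$ under the sparse labeling is the average over $\mathbf j$ of the $\mathcal N(0,\Gamma_{\mathbf j})$ density at $v$.

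Fix $v$, and let $\Delta=\Gamma_{\mathbf j}-\Gamma$ and $u=\Gamma^{-1}v$. Then $\mathbb E_{\mathbf j}\Delta=0$. Jensen's inequality and the concavity of $\log\det$ give
$$\log\frac{P(v)}{Q(v)}\le\frac12\,\mathbb E_{\mathbf j}\,v^\top(\Gamma_{\mathbf j}^{-1}-\Gamma^{-1})v .$$
We have the identity
$$\Gamma_{\mathbf j}^{-1}-\Gamma^{-1}=-\Gamma^{-1}\Delta\Gamma^{-1}+\Gamma^{-1}\Delta\Gamma_{\mathbf j}^{-1}\Delta\Gamma^{-1}.$$
Its first term has mean zero, and $\Gamma_{\mathbf j}\succeq\tau^2\mathrm{Id}$. Since $\Delta u$ is an average of $k$ independent centered vectors,
$$\log\frac{P(v)}{Q(v)}\le\frac{\mathbb E_{\mathbf j}\|\Delta u\|_2^2}{2\tau^2}\le\frac1{2\tau^2k}\cdot\frac1d\sum_j\|b_j\|_2^2\langle b_j,u\rangle^2\le\frac{q}{2\tau^2k}\,v^\top\Gamma^{-1}v .$$

The quantity $v^\top\Gamma^{-1}v$ is the sum of the squares of the $q$ answers, each standardized by its conditional mean and variance given the earlier ones. Its expectation under $P$ is therefore $q$. So $\mathrm{KL}(P\|Q)\le q^2/(2\tau^2k)$, and Pinsker's inequality gives the claim. ∎

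*Proof of Lemmas 10 and 11.* Unless marked otherwise, expectations are over the labeling and a uniform point $x$ of the pool, whose label we call $y$. Truncate the weights by setting
$$a:=\frac1{\sqrt M}\sum_lg_l1_{\{|g_l|\le1/\tau\}}e_{j_l},\qquad w(x):=v(x)-\langle a,x\rangle .$$
Then $\mathbb E\langle a,x\rangle^2\le1$ and $\mathbb Ew^2\le\tau^2+\tau^2\,\mathbb Eg_1^4=4\tau^2$. Also
$$\|a\|_\infty\le\frac1{\tau\sqrt d}\ \ \text{(dense)},\qquad\|a\|_1\le\frac{\sqrt k}{\tau}\ \ \text{(sparse)}. \tag{3}$$
Write $\|a\|_*$ for the dual norm, which is $\|a\|_\infty$ on the cube and $\|a\|_1$ on the grid. Given $x$ and $\mathbf j$, the value $v(x)$ is a centered Gaussian with variance at least $\omega:=\frac1M\sum_lx_{j_l}^2$.

**The robust labelings.** Delete $x$ if $|v(x)|\le2\theta$ or $|w(x)|>\theta$. The remaining points satisfy $y\langle a,x\rangle>\theta$. So remaining points with opposite labels are more than $2\theta/\|a\|_*$ apart. By (3) this is at least the stated scale.

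It remains to bound the deleted fraction. We have
$$\mathbb P\big[|v|\le2\theta\mid x,\mathbf j\big]\le\min(1,2\theta/\sqrt\omega)\le\sqrt{2\theta}\,\omega^{-1/4}.$$
By convexity, $\mathbb E\,\omega^{-1/4}\le\mathbb E|x_1|^{-1/2}$. This equals $1$ on the cube. On the grid it is at most $\int_0^1t^{-1/2}dt=2$, by Jensen's inequality on each grid interval. The expected deleted fraction is therefore at most
$$2\sqrt{2\theta}+4\tau^2/\theta^2\le0.001 .$$

**The fragile labelings.** Let $s$ be the stated scale. By (3), $\|a\|_*\le s/200$. Take an optimal deletion at scale $s$, let $B$ be the remaining negative points, and set
$$F(z)=\min\big(1,\ 2\,\mathrm{dist}(z,B)/s-1\big),$$
with $F\equiv1$ if $B$ is empty. This function is $(2/s)$-Lipschitz on $\mathbb R^d$ and equals the label at every remaining point. We claim that
$$\mathbb E_x[F(x)\langle a,x\rangle]\le2\|a\|_*/s\le0.01. \tag{4}$$

On the cube, flipping one coordinate changes $F$ by at most $4/s$. So $|\mathbb E_x[F(x)x_j]|\le2/s$ for each $j$, which gives (4).

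On the grid, let $U$ be uniform in the subcube centered at $x$. Then $U$ is uniform on $[-1,1]^d$ and $\mathbb E[U\mid x]=x$. Since $\|\nabla F\|_1\le2/s$ almost everywhere, integration by parts gives
$$\mathbb E_U[F(U)\langle a,U\rangle]=\sum_ja_j\,\mathbb E_U\Big[\partial_jF(U)\,\frac{1-U_j^2}2\Big]\le\frac{\|a\|_\infty}s .$$
Replacing $F(U)$ by $F(x)$ adds at most $\|a\|_\infty/s$, because $|F(U)-F(x)|\le1/(sd)$ and $|\langle a,U\rangle|\le d\|a\|_\infty$.

Note the norms that these two computations produce. In (4), and in the bound $\|a\|_*\le s/200$ before it, $\|a\|_*$ is to be read as $\|a\|_1$ on the cube and $\|a\|_\infty$ on the grid, the reverse of the robust case. These are the norms that (3) controls, since the fragile labeling is sparse on the cube and dense on the grid. Explicitly, $2\|a\|_1/s\le0.01$ for $s=200\sqrt k/\tau$, and $2\|a\|_\infty/s\le0.01$ for $s=200/(\tau\sqrt d)$.

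On both pools $\mathbb E\sqrt\omega\ge\mathbb E\,\omega\ge1/4$. Hence
$$\mathbb E[y\langle a,x\rangle]\ge\mathbb E|v|-\mathbb E|w|\ge\tfrac14\sqrt{2/\pi}-2\tau\ge0.19 .$$
The difference $y-F(x)$ vanishes outside the deleted set and is at most $2$ in absolute value. By (4) and the Cauchy–Schwarz inequality,
$$0.18\le\mathbb E[(y-F(x))\langle a,x\rangle]\le2\sqrt{\mathbb E\,S(s)} .$$
So $\mathbb E\,S(s)\ge0.008$. ∎
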